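# Minimax-Optimal Offline Reinforcement Learning with Perturbed Data Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) when each dataset comes from its own random perturbation of the target task. Shi et al. (2023) bounded the numbers of samples and of sources that this problem requires, with a gap of $H^2$ in both, where $H$ is the horizon. This work closes both gaps up to logarithmic factors. With $S$ states, $L^\dagger$ covering sources, $K$ trajectories per source, collective coverage $C^\dagger$, and heterogeneity $\kappa\in[0,1]$ along the optimal policy, the minimax sub-optimality is

$$
\tilde\Theta\left(\min\left\{H,\ \sqrt{\frac{C^\dagger H^3S}{L^\dagger K}}+\sqrt{\frac{\kappa H^3}{L^\dagger}}+\frac{H^2}{L^\dagger}\right\}\right).
$$

The proposed algorithm, DyadPEVI, attains this rate for every $K\ge1$ without knowing $L^\dagger$, $C^\dagger$ or $\kappa$. Its main ingredient is a dyadic schedule for pessimistic value iteration that needs only $O(\log H)$ independent groups of sources. We also treat perturbations that are dependent across steps, where a new term of order $H^2S/K$ times the coverage parameter is unavoidable up to logarithms.

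## 1. Introduction

Offline data are often pooled from many hospitals, users or devices, none of which behaves exactly like the population of interest. Shi et al. (2023) model each source as a random Markov decision process (MDP) whose mean is the target MDP. Their main theorem states that the HetPEVI algorithm has sub-optimality

$$
\tilde O\left(\sqrt{\frac{C^\dagger H^4S}{L^\dagger K}}+\sqrt{\frac{H^4}{L^\dagger}}\right)\quad\text{when } K=\tilde\Omega(1/d^{\min}). \tag{1}
$$

Here $d^{\min}$ is the smallest positive probability with which a source visits a state-action pair used by the optimal policy. To our knowledge, (1) is the best guarantee stated for this model. It exceeds their lower bound by a factor of $H$, and a single poorly covering source can make it vacuous. This leaves the following question.

> *How many sources, and how many trajectories from each, are necessary and sufficient to learn the target task?*

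**Challenges.** The random kernel of a source at step $h$ determines which states that source visits later. The later visit counts, and hence the estimate $\hat V_{h+1}$, therefore depend on the kernels averaged at step $h$.

Subsampling within a dataset (Li et al., 2024) decouples transitions only *conditionally on the source MDPs*. It does not give the independence between $\hat V_{h+1}$ and the source kernels that the proof of (1) invokes, and we do not rely on that step. Using separate sources for each step restores independence, but costs a factor of $H$ in their number. A variance-aware penalty alone is thus not enough.

**Table 1.** Requirements for an $\varepsilon$-optimal policy, for $\varepsilon\le cH$, omitting logarithms.

| Result | Samples $L^\dagger K$ | Sources $L^\dagger$ | Burn-in on $K$ |
|---|---|---|---|
| Shi et al. (2023), necessary | $C^\dagger H^2S/\varepsilon^2$ | $H^2/\varepsilon^2$ | – |
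| Shi et al. (2023), sufficient | $C^\dagger H^4S/\varepsilon^2$ | $H^4/\varepsilon^2$ | $1/d^{\min}$ |
| This work, tight, worst case | $C^\dagger H^3S/\varepsilon^2$ | $H^3/\varepsilon^2$ | none |
| This work, tight, heterogeneity $\le\kappa$ | $C^\dagger H^3S/\varepsilon^2$ | $\kappa H^3/\varepsilon^2+H^2/\varepsilon$ | none |

**Contributions.**

- A three-term lower bound is proved for all $K$, $L^\dagger$ and $\kappa$ (Theorem 3.1).
- DyadPEVI matches it under the original task–source relationship (Theorem 5.1). It improves both terms of (1) by $\sqrt H$, removes the burn-in, and adapts to $\kappa$.
- The guarantee holds with a coverage measure that never decreases when a source is added. This addresses the question of Shi et al. on aggregating sources of unequal quality.
- When the perturbations may be arbitrarily dependent across steps, the worst-case rate is also determined up to logarithms (Theorem 6.2).

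**Related Works.** For data from the target itself, Li et al. (2024) obtained the minimax $H^3$ rate without burn-in, improving on Xie et al. (2021). The first term of our lower bound is essentially theirs, and our pilot group is a source-level version of their auxiliary split. Woo et al. (2024) study collective coverage when all agents share one MDP. Xu et al. (2026) allow different MDPs but optimize a worst-case objective. Cummings et al. (2023) estimate a single mean from heterogeneous users with unequal sample sizes.

Several of our tools come from earlier work:

- The monotone Bernstein penalty is due to Zhang et al. (2021).
- The total-variance argument follows Azar et al. (2013).
- The moment matching in Appendix C is in the spirit of Wu and Yang (2019).
- The dyadic indexing is that of Fenwick (1994). It also appears in arXiv:2612.20059, which estimates dyadic *differences* of value functions from new samples. We instead run all blocks of one scale on the same group of sources, and reconcile the scales through nested penalties.

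## 2. Problem Formulation

### 2.1 Episodic MDPs and the Learning Goal

The target $\mathcal M$ has horizon $H$, $S$ states, $A$ actions, kernels $P_h$, rewards $r_h\in[0,1]$ and initial distribution $\xi$. Write $B_hV=r_h+P_hV$. Fix a deterministic policy $\pi^*$ that is optimal from every state, with values $V_h^*$. The learner outputs a possibly randomized Markov policy $\hat\pi$, which is evaluated by

$$\mathrm{Gap}(\hat\pi)=V_1^*(\xi)-V_1^{\hat\pi}(\xi).$$

### 2.2 Data Sources and Datasets

**Assumption 2.1 (Task–source relationship; Shi et al., 2023).** The pairs $(r_{h,l},P_{h,l})$ that define the source MDPs $\mathcal M_1,\dots,\mathcal M_L$ are independent over $(h,l)$. Each has an unknown law $g_h$ with mean $(r_h,P_h)$, and its rewards lie in $[0,1]$.

Perturbations at different state-action pairs of one step may be arbitrarily dependent. Source $l$ has a fixed, unknown behavior policy $\rho_l$ and initial distribution $\xi_l$. Given the source MDPs, each source independently produces $K$ independent trajectories.

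### 2.3 Coverage and Heterogeneity

For $x=(s,a,h)$, let $d^*(x)$ be the occupancy probability of $\pi^*$ in $\mathcal M$, and let $d_l(x)$ be that of $\rho_l$ in $\mathcal M_l$. Define

$$
\mathcal X^*=\{x:d^*(x)>0\},\qquad q(x)=\min\{Sd^*(x),1\},\qquad \langle f\rangle=\sum_{x\in\mathcal X^*}d^*(x)f(x).
$$

Then $\langle1\rangle=H$. Since $\pi^*$ is deterministic, $\langle1/q\rangle\le2H$.

With $\mathcal L(x)=\{l:d_l(x)>0\}$, the coverage parameters of Shi et al. are

$$
L^\dagger=\min_{x\in\mathcal X^*}|\mathcal L(x)|,\qquad 
C^\dagger=\max_{x\in\mathcal X^*}\frac1{|\mathcal L(x)|}\sum_{l\in\mathcal L(x)}\frac{q(x)}{Sd_l(x)}.
$$

We measure heterogeneity only along the optimal policy:

$$
\tau^2(x)=\operatorname{Var}_{(r',P')\sim g_h}\big[(r'+P'V^*_{h+1})(s,a)\big],\qquad \kappa=\frac{4\langle\tau^2\rangle}{H^2}.
$$

Lemma B.4 shows that $\kappa\le1$ always holds.

**Miscellaneous.** The letter $c$ denotes a positive universal constant, and $\operatorname{sd}$ denotes standard deviation. Set

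$$
J=\lfloor\log_2H\rfloor+1,\qquad F=J+2,\qquad \iota=\log(9FHSAL/\delta),\qquad \Lambda=10^4F^3\iota^2.
$$

In our bounds, a tilde hides powers of $\iota$.

## 3. Lower Bound Analysis

**Theorem 3.1.** Let $H\ge2$, $S\ge3$, $K,L\ge1$, $C\ge4/S$ and $\kappa_0\in[0,1]$. For every learner there is a two-action instance satisfying Assumption 2.1, with $\kappa\le\kappa_0$ and with $L^\dagger=L$ and $C^\dagger=C$ almost surely, such that with probability at least $1/8$,

$$
\mathrm{Gap}(\hat\pi)\ge c\min\left\{H,\ \sqrt{\frac{CH^3S}{LK}}+\sqrt{\frac{\kappa_0H^3}{L}}+\frac{H^2}{L}\right\}.
$$

The construction in Appendix A perturbs half of all steps by random swaps of two states. These swaps leave the behavior occupancies unchanged, which keeps the coverage parameters fixed.

The last term remains even when $\kappa=0$. The learner must still rule out a competing action that looks better on every observed source but fails on a rare one.

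## 4. The DyadPEVI Algorithm

### 4.1 Constructing Empirical Estimations

Assign each source independently and uniformly to one of $F$ groups: a pilot group $I_*$ and working groups $I_0,\dots,I_J$. Let $N_l(x)$ be the number of visits of source $l$ to $x$, and let

$$n_k^j(x)=|\{l\in I_j:N_l(x)\ge k\}|.$$

The pilot group fixes a set of *depths* and a *quota* for each depth:

$$
\mathcal K(x)=\{k\ge1:\ k=N_l(x)\text{ for some }l\in I_*,\ n_k^*(x)\ge10\iota\},\qquad m_k(x)=\lceil n_k^*(x)/8\rceil.
$$

For $k\in\mathcal K(x)$, take the first $m_k(x)$ sources in $I_j$ that visit $x$ at least $k$ times. If there are too few, group $j$ skips this depth. For a function $V$, each selected source gives the number

$$
r_{h,l}(s,a)+\frac1k\sum_{i=1}^kV(s'_{l,i}),
$$

where $s'_{l,i}$ is the successor at its $i$-th visit. Let $\hat Y^j_{x,k}(V)$ be this number for a uniformly chosen selected source.

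A small depth uses many sources, while a large depth uses many samples from each. The empirical variance of $\hat Y^j_{x,k}(V)$ reflects both kinds of uncertainty.

### 4.2 Nested Penalties

For a random variable $Y\in[0,H]$ and $\beta\ge0$, let

$$
\Phi_\beta(Y)=\mathbb EY-\beta\max\{\operatorname{sd}(Y),\beta H\}.
$$

With $\epsilon_k(x)=3\sqrt{\iota/m_k(x)}$, group $j$ defines

$$
(\hat Q_h^jV)(s,a)=\max\Big\{0,\ \max_{k\in\mathcal K(x)}\Phi_{(4j+2)\epsilon_k(x)}\big(\hat Y^j_{x,k}(V)\big)\Big\},\qquad 
(\hat T_h^jV)(s)=\max_a(\hat Q_h^jV)(s,a).
$$

An empty maximum is $-\infty$. Groups with a larger index are more pessimistic.

### 4.3 The Dyadic Schedule

Define the *level* $j(h)\in\{1,\dots,J\}$ so that $2^{j(h)-1}$ is the largest power of two dividing $H+1-h$. Put $h^+=h+2^{j(h)-1}$, and call $[h,h^+)$ the *block* of $h$.

> **Algorithm 1 (DyadPEVI).**
> 1. Form the groups, depths and quotas. Set $\hat V_{H+1}=0$.
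> 2. For $h=H,\dots,1$, set $\hat V_h=\hat T_h^{j(h)}\hat T_{h+1}^{j(h)}\cdots\hat T_{h^+-1}^{j(h)}\hat V_{h^+}$.
> 3. Output $\hat\pi_h(s)\in\arg\max_a(\hat Q_h^0\hat V_{h+1})(s,a)$.

Three properties follow from the binary expansion of $H+1-h$.

- **(P1)** Either $h^+=H+1$ or $j(h^+)>j(h)$. Hence $\hat V_{h^+}$ does not use group $j(h)$.
- **(P2)** Blocks of equal level are disjoint. Hence the algorithm performs at most $(J+1)H$ backups.
- **(P3)** The interval $[h+1,h^+)$ is tiled by the blocks of $h+2^{i-1}$ for $1\le i<j(h)$, and the $i$-th of these has level $i$.

By (P1), each block starts from a function that does not depend on its own group. By (P3), a long block is more pessimistic than the short blocks inside it. This yields a one-step Bellman inequality between estimates computed from different groups.

## 5. Performance Analysis

For $C>0$, define the *effective number of sources*

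$$
L_C=\min_{x\in\mathcal X^*}\sum_{l=1}^L\min\left\{1,\frac{SC\,d_l(x)}{q(x)}\right\}.
$$

A source counts fully at $x$ if its coverage ratio there is at most $C$, and fractionally otherwise.

**Theorem 5.1 (DyadPEVI).** Let Assumption 2.1 hold, and let $K\ge1$ and $\delta\in(0,1)$. Let $C>0$ be arbitrary, and possibly a function of the source MDPs. With probability at least $1-\delta$,

$$
\mathrm{Gap}(\hat\pi)\le10\sqrt{\frac{\Lambda CH^3S}{L_CK}}+\sqrt{\frac{\Lambda\kappa H^3}{L_C}}+\frac{4\Lambda H^2}{L_C}. \tag{2}
$$

If $L^\dagger>0$, then $L_{C^\dagger}\ge L^\dagger/2$. The choice $C=C^\dagger$ therefore gives

$$
\mathrm{Gap}(\hat\pi)=\tilde O\left(\sqrt{\frac{C^\dagger H^3S}{L^\dagger K}}+\sqrt{\frac{\kappa H^3}{L^\dagger}}+\frac{H^2}{L^\dagger}\right). \tag{3}
$$

The proof is in Appendix B. Together with $\mathrm{Gap}\le H$, the bound (3) matches Theorem 3.1 term by term. Since $\kappa\le1$ and $\min\{H,H^2/L^\dagger\}\le\sqrt{H^3/L^\dagger}$, it always implies

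$$
\mathrm{Gap}(\hat\pi)=\tilde O\left(\sqrt{\frac{C^\dagger H^3S}{L^\dagger K}}+\sqrt{\frac{H^3}{L^\dagger}}\right).
$$

When $\kappa\le\varepsilon/H$, the required number of sources drops from order $H^3/\varepsilon^2$ to order $H^2/\varepsilon$.

The algorithm does not use $C$, so the best value may be inserted in (2). Adding a source with a tiny positive occupancy can make $C^\dagger$ and $1/d^{\min}$ arbitrarily large. It cannot decrease $L_C$, so it can worsen (2) only through the logarithm in $\Lambda$.

## 6. Extension to Perturbations Dependent across Steps

Assumption 2.1 excludes a source whose deviation persists through the episode. We now allow this, and also allow the behavior policy to depend on the source.

**Assumption 6.1.** The triples $(\mathcal M_l,\rho_l,\xi_l)$ are i.i.d., and $(r_{h,l},P_{h,l})$ has mean $(r_h,P_h)$ for each $h$.

Define $\kappa$ from the marginal laws $g_h$, and let

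$$\bar C=\max_{x\in\mathcal X^*}\mathbb E\left[\frac{q(x)}{Sd_l(x)}\right].$$

The sources that visit $x$ may now be unrepresentative, so the algorithm must not select on visits. We modify it as follows.

- Drop the pilot group and fix $J+1$ disjoint groups of size $m=\lfloor L/(J+1)\rfloor$.
- At $x$, every source in a group reports the average of $r_{h,l}(s,a)+V(s')$ over all its visits, or $0$ if it has none.
- Run Algorithm 1 with this single estimate in place of the maximum over depths, using $\epsilon=3\sqrt{\iota/m}$.

If $m=0$, output any policy.

**Theorem 6.2.**

(a) Under Assumption 6.1, with probability at least $1-\delta$, this variant satisfies

$$
\mathrm{Gap}(\hat\pi)\le\frac{6\bar CH^2S}{K}+\sqrt{\frac{\Lambda\kappa H^3}{L}}+\frac{5\Lambda H^2}{L}.
$$

(b) Let $H,S\ge4$, $C\ge6$, $K,L\ge1$, and $R=\min\{K+1,\lceil\log_2L\rceil+2\}$. For every learner there is a two-action instance satisfying Assumption 6.1, with $\bar C\le C$ and uniform behavior policies, such that with probability at least $1/8$,

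$$\mathrm{Gap}(\hat\pi)\ge cR^{-5}\min\{H,\ CH^2S/K\}.$$

The instances of Theorem 3.1 also satisfy Assumption 6.1, with $\bar C=C$. For unrestricted $\kappa$ and in the range of part (b), the minimax rate is therefore

$$\tilde\Theta\left(\min\left\{H,\ \frac{\bar CH^2S}{K}+\sqrt{\frac{H^3}{L}}\right\}\right).$$

## 7. Discussions

**When a burn-in is needed.** Under Assumption 2.1, additional sources can replace additional trajectories, even when $K=1$. Under Assumption 6.1 they cannot: for fixed $K$, Theorem 6.2(b) stays bounded away from zero as $L\to\infty$.

**Limitations.** The constants and logarithms in $\Lambda$ are not optimized. In Theorem 6.2, the $1/K$ term is shown to be necessary only when $\kappa$ is unrestricted. As in Shi et al., the learner must know which source produced each trajectory.

## 8. Conclusions

Up to logarithms, offline RL with perturbed sources requires $C^\dagger H^3S/\varepsilon^2$ trajectories from $\kappa H^3/\varepsilon^2+H^2/\varepsilon$ covering sources, and these amounts suffice. The dyadic schedule attains both by handling the dependence between steps at a logarithmic cost.

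## References

- M. G. Azar, R. Munos, H. J. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- R. Cummings, V. Feldman, A. McMillan, K. Talwar (2023). Mean estimation with user-level privacy under data heterogeneity. arXiv:2307.15835.
- P. M. Fenwick (1994). A new data structure for cumulative frequency tables. *Software: Practice and Experience*.
- G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*.
- A. Maurer, M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- C. Shi, W. Xiong, C. Shen, J. Yang (2023). Provably efficient offline reinforcement learning with perturbed data sources. *ICML*. arXiv:2306.08364.
- J. Woo, L. Shi, G. Joshi, Y. Chi (2024). Federated offline reinforcement learning: Collaborative single-policy coverage suffices. arXiv:2402.05876.
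- Y. Wu, P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
- T. Xie, N. Jiang, H. Wang, C. Xiong, Y. Bai (2021). Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. *NeurIPS*.
- M. Xu, Z. Xia, T. Cai, D. Zhou, N. Si (2026). Learning sequential decisions from multiple sources via group-robust Markov decision processes. arXiv:2602.01825.
- Z. Zhang, X. Ji, S. S. Du (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.
- *Optimal model-free sample complexity for time-homogeneous MDPs* (2026). arXiv:2612.20059.

## Appendix A. Proof of Theorem 3.1

We use the following form of Assouad's method.

**Lemma A.1.** Let instances be indexed by $\theta\in\{\pm1\}^n$, where $\theta_i$ determines which of two actions is optimal at decision point $i$. Let $e_i$ be the probability that $\hat\pi$ assigns to the other action there. Suppose that flipping any one coordinate changes the law of the data by at most $1/2$ in total variation. Then for some $\theta$, we have $\sum_ie_i\ge n/8$ with probability at least $1/8$.

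*Proof.* For two instances differing in coordinate $i$, the two expectations of $e_i$ sum to at least $1/2$. Averaging over $\theta$ gives an instance on which $\bar e=n^{-1}\sum_ie_i$ has mean at least $1/4$. Since $\bar e\le1$, we also have $\mathbb E\bar e\le1/8+\Pr(\bar e\ge1/8)$. ∎

### A.1 Construction of Hard Problem Instances

**Target MDPs.** Use three states $+,-,\circ$, and make all other states unreachable. The initial state is $+$. The only nonzero rewards are

$$r_h(+,1)=r_h(+,2)=1,\qquad r_h(-,1)=1/2.$$

Let $H_0=\lfloor H/2\rfloor$, $\theta\in\{\pm1\}^{H_0}$ and $0<\Delta\le p\le1/(4H)$. At step $h\le H_0$, action $a$ moves $+$ to $-$, and $-$ to $+$, with probability $p_{h,a}$, where

$$p_{h,1}=p,\qquad p_{h,2}=p+\theta_h\Delta.$$

In all other cases the state does not change.

**Sources.** We use two generation laws. An *exact* source equals the target. A *rounded* source replaces each $p_{h,2}$ by an independent $\mathrm{Bernoulli}(p_{h,2})$ variable. Both laws satisfy Assumption 2.1.

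**Datasets.** Behavior policies are uniform. Each $\xi_l$ puts mass $2/(SC)$ on each of $+$ and $-$, and the rest on $\circ$. Every source preserves this distribution, so $d_l(\pm,a,h)=1/(SC)$. Since $q\le1$, with equality at step 1, we get $L^\dagger=L$ and $C^\dagger=C$.

**Value functions.** Let $W_h=V_h^*(+)-V_h^*(-)$. For $h>H_0$, $W_h=(H+1-h)/2$.

Let $h\le H_0$ and suppose $0\le W_{h+1}\le(H-h)/2$. At state $-$, action 1 beats action 2 by $1/2-\theta_h\Delta W_{h+1}>0$. Hence

$$
W_h=\tfrac12+\big(1-p-\min\{p,p_{h,2}\}\big)W_{h+1}\in[W_{h+1},\,W_{h+1}+\tfrac12].
$$

By induction, $H/4\le W_{h+1}\le H/2$ for all $h\le H_0$.

At state $+$ and step $h\le H_0$, action 1 is optimal exactly when $\theta_h=1$, and the wrong action costs at least $H\Delta/4$. Any policy is at $+$ at that step with probability at least $1-2pH_0\ge3/4$. The performance difference identity gives

$$\mathrm{Gap}(\hat\pi)\ge\frac3{16}H\Delta\sum_{h\le H_0}e_h.$$

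Since $H_0\ge H/3$, whenever Lemma A.1 applies, some instance has

$$\mathrm{Gap}(\hat\pi)\ge H^2\Delta/128\quad\text{with probability at least }1/8. \tag{4}$$

### A.2 Establishing the Minimax Lower Bound

For $\Delta\le p/2$, the Bernoulli divergence satisfies

$$
\mathrm{kl}(p+\Delta\,\|\,p-\Delta)\le\frac{4\Delta^2}{(p-\Delta)(1-p+\Delta)}\le\frac{10\Delta^2}{p}.
$$

By Pinsker's inequality, a divergence of at most $1/2$ between neighboring instances suffices for Lemma A.1.

**Case 1: the sample term.** Use exact sources, so $\kappa=0$. With $n=LK/(SC)$, take

$$p=\frac1{4H},\qquad \Delta=\min\Big\{\frac p2,\frac17\sqrt{p/n}\Big\}.$$

At each step, action 2 is played in the states $\pm$ a total of $2n$ times in expectation. By the chain rule, the divergence is at most $20n\Delta^2/p<1/2$. So (4) gives $c\min\{H,\sqrt{H^3/n}\}$.

**Case 2: the heterogeneity term.** For $\kappa_0>0$, use rounded sources with

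$$p=\frac{\kappa_0}{4H},\qquad \Delta=\min\Big\{\frac p2,\frac17\sqrt{p/L}\Big\}.$$

We have $\tau^2\le2p(H/2)^2$ on the first $H_0$ steps and $\tau=0$ afterwards. Thus $\kappa\le pH\le\kappa_0$. Even if all source MDPs are revealed, the divergence is at most $10L\Delta^2/p<1/2$. So (4) gives $c\min\{\kappa_0H,\sqrt{\kappa_0H^3/L}\}$.

**Case 3: the rare-source term.** Use rounded sources with $p=\Delta=1/(4\max\{H,L\})$, so that $p_{h,2}\in\{0,2p\}$. The optimal policy uses action 2 only where its swap probability is zero, so $\kappa=0$. Neighboring instances have total variation at most $2pL\le1/2$. So (4) gives $c\min\{H,H^2/L\}$.

**Putting the cases together.** If $\kappa_0\ge H/L$, the minimum in Case 2 equals $\sqrt{\kappa_0H^3/L}$. Otherwise $\sqrt{\kappa_0H^3/L}\le H^2/L$, which Case 3 covers. Choosing the case with the largest bound proves the theorem. ∎

## Appendix B. Proof of Theorem 5.1

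### B.1 Core Lemmas

**Lemma B.1 (Monotonicity; cf. Zhang et al., 2021).** If $0\le Y\le Y'\le H$ on a common probability space, then $\Phi_\beta(Y)\le\Phi_\beta(Y')$.

*Proof.* Let $u=\max\{\operatorname{sd}(Y),\beta H\}$, and define $u'$ likewise. The claim is clear if $u'\le u$. Otherwise $u'=\operatorname{sd}(Y')$, and

$$
2\beta H(u'-u)\le u'^2-u^2\le\operatorname{Var}Y'-\operatorname{Var}Y=\operatorname{Cov}(Y'-Y,Y'+Y)\le2H\,\mathbb E(Y'-Y).
$$

Dividing by $2H$ proves the claim. ∎

**Lemma B.2 (Comparison).** Let $\hat Y$ have the empirical law of $m$ independent copies of $Y\in[0,H]$, and let $\epsilon=3\sqrt{\iota/m}$. With probability at least $1-4e^{-\iota}$, for all $\beta\ge0$,

$$\Phi_{\beta+4\epsilon}(Y)\le\Phi_{\beta+2\epsilon}(\hat Y)\le\Phi_\beta(Y).$$

*Proof.* Write $\mu,\sigma$ and $\hat\mu,\hat\sigma$ for the two means and standard deviations. Theorems 3 and 10 of Maurer and Pontil (2009) show that each of

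$$
|\hat\mu-\mu|\le\sigma\sqrt{\frac{2\iota}m}+\frac{H\iota}{3m},\qquad 
\Big|\hat\sigma-\sqrt{1-\tfrac1m}\,\sigma\Big|\le H\sqrt{\frac{2\iota}m}
$$

fails with probability at most $2e^{-\iota}$. The second is trivial for $m=1$.

Since $\sigma\le H/2$ and $\iota\ge1$, the second inequality gives $|\hat\sigma-\sigma|\le2H\sqrt{\iota/m}\le\epsilon H$. Substituting into the first,

$$
|\hat\mu-\mu|\le\tfrac{\sqrt2}3\epsilon\min\{\sigma,\hat\sigma\}+\tfrac{2\sqrt2+1/3}{9}\epsilon^2H\le\epsilon\max\{\min\{\sigma,\hat\sigma\},\epsilon H\}.
$$

Let $u=\max\{\hat\sigma,(\beta+2\epsilon)H\}$. Then $\hat\mu\le\mu+\epsilon u$ and

$$\beta\max\{\sigma,\beta H\}\le\beta(u+\epsilon H)\le(\beta+\epsilon)u.$$

These two bounds give the right inequality. Exchanging $Y$ and $\hat Y$, and replacing $\beta$ by $\beta+2\epsilon$, gives the left one. ∎

The bound (2) is vacuous if $L_C=0$, so assume $L_C>0$. Put

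$$n=\frac{L_CK}{SC},\qquad w(x)=\frac1{L_C}+\frac1{nq(x)}.$$

**Lemma B.3 (Quotas).** With probability at least $1-(F+1)HSALe^{-\iota}$, both of the following hold.

(a) No working group skips a depth.

(b) For each $x\in\mathcal X^*$ with $w(x)\le1/(80F\iota^2)$, some $k\in\mathcal K(x)$ satisfies

$$\frac1{m_k(x)}\le64F\iota\,w(x),\qquad\frac1{k\,m_k(x)}\le\frac{64F\iota}{nq(x)}.$$

*Proof.* Let $X$ be a sum of independent $[0,1]$ variables. By Chernoff's bound, each of $X\le2\mathbb EX+\iota$ and $X\ge\mathbb EX/2-\iota$ fails with probability at most $e^{-\iota}$.

(a) Condition on all datasets, so that only the group assignment is random. For each $x$ there are at most $L$ distinct nonempty sets $\{l:N_l(x)\ge k\}$. For each such set, the counts $n_k^*,n_k^0,\dots,n_k^J$ are binomial with the same mean. Outside an event of probability $FHSALe^{-\iota}$, we therefore have

$$n_k^j\ge\frac{n_k^*-\iota}4-\iota\quad\text{for all }x,k,j.$$

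If $n_k^*\ge10\iota$, the right side is at least $n_k^*/8$. Since $n_k^j$ is an integer, $n_k^j\ge m_k$.

(b) For a binomial variable $N$ and an integer $u\ge1$,

$$\mathbb E\min\{N,u\}\ge\tfrac12\min\{\mathbb EN,u\}.$$

When $\mathbb EN\le u$, this follows from $\min\{N,u\}\ge N-N(N-1)/(2u)$ and $\mathbb E[N(N-1)]\le(\mathbb EN)^2$. The other case follows by monotonicity in the success probability.

Now condition on the source MDPs and fix $x$. Set

$$t=\frac{Kq(x)}{SC},\qquad u=\lceil t\rceil,\qquad z=\frac{L_Ct}u.$$

Then $uz=nq(x)$ and $z\ge1/w(x)\ge80F\iota^2$. The definition of $L_C$ gives $\sum_l\min\{Kd_l(x),t\}\ge L_Ct$. Hence

$$Z=\sum_{l=1}^L\mathbf 1\{l\in I_*\}\frac{\min\{N_l(x),u\}}u$$

has mean at least $z/(2F)$. Except with probability $e^{-\iota}$, it follows that $Z\ge z/(4F)-\iota\ge z/(8F)$.

Sort the pilot counts as $N_{(1)}\ge N_{(2)}\ge\cdots$. Since $\sum_{i\le L}1/i\le\iota$, some $i$ satisfies

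$$i\,\frac{\min\{N_{(i)},u\}}u\ge\frac{z}{8F\iota}.$$

For $k=N_{(i)}$, this gives

$$n_k^*\ge i\ge\frac z{8F\iota}\ge10\iota,\qquad kn_k^*\ge\frac{nq(x)}{8F\iota}.$$

So $k\in\mathcal K(x)$, and $m_k\ge n_k^*/8$ yields both bounds. A union bound over the at most $HS$ elements of $\mathcal X^*$ finishes the proof. ∎

We next define population versions of the estimates. Draw $(r',P')\sim g_h$, then draw $s_1',\dots,s_k'$ independently from $P'(\cdot|s,a)$, and set

$$Y_{x,k}(V)=r'(s,a)+\frac1k\sum_{i=1}^kV(s_i').$$

Its mean is $(B_hV)(s,a)$. Let $v(x)=\operatorname{Var}Y_{x,1}(V_{h+1}^*)$.

**Lemma B.4 (Variances).** We have $\tau^2\le v$,

$$\operatorname{Var}Y_{x,k}(V^*_{h+1})=\tau^2(x)+\frac{v(x)-\tau^2(x)}k,\qquad\text{and}\qquad\langle v\rangle\le\frac{H^2}4.$$

In particular, $\kappa\le1$.

*Proof.* The first two claims follow by conditioning on $(r',P')$.

For the third, run $\pi^*$ while drawing a new $(r_h',P_h')\sim g_h$ at every step. The states have the same law as in $\mathcal M$. The increments $r_h'(s_h,a_h)+V^*_{h+1}(s_{h+1})-V_h^*(s_h)$ are martingale differences with conditional variances $v(s_h,a_h,h)$. So $\langle v\rangle$ is the expected variance of the return given $s_1$. The return lies in $[0,H]$, so this is at most $H^2/4$. ∎

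**Lemma B.5 (Accumulating errors).** Let $0\le\underline V_h\le V_h^*$ for $h\le H+1$. Put $D_h=V_h^*-\underline V_h$ and $\sigma_D^2(x)=\operatorname{Var}_{P_h(\cdot|s,a)}(D_{h+1})$. Suppose that nonnegative functions $e,\omega$ satisfy

$$(B_h\underline V_{h+1})(s,a)-\underline V_h(s)\le b(x):=e(x)+\sqrt{\omega(x)}\,\sigma_D(x)\qquad\text{for all }x\in\mathcal X^*.$$

Then $D_1(\xi)\le2\langle e\rangle+2H\langle\omega\rangle$.

*Proof.* On $\mathcal X^*$ we have $D_h-P_hD_{h+1}\le b$, so $D_1(\xi)\le\langle b\rangle$. Telescoping along $\pi^*$, with $D_{H+1}=0$, gives

$$\langle\sigma_D^2\rangle\le\big\langle D_h^2-(P_hD_{h+1})^2\big\rangle\le2H\langle b\rangle.$$

By Cauchy–Schwarz,

$$\langle b\rangle\le\langle e\rangle+\sqrt{2H\langle b\rangle\langle\omega\rangle}\le\langle e\rangle+\tfrac12\langle b\rangle+H\langle\omega\rangle.$$

Rearranging proves the claim. ∎

### B.2 Main Proofs

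For $0\le j\le J+1$, define the population operators

$$
(Q_h^jV)(s,a)=\max\Big\{0,\ \max_{k\in\mathcal K(x)}\Phi_{4j\epsilon_k(x)}\big(Y_{x,k}(V)\big)\Big\},\qquad (T_h^jV)(s)=\max_a(Q_h^jV)(s,a).
$$

They depend on the data only through the pilot group. They are nonincreasing in $j$, and $Q_h^0V\le B_hV$. Both $T_h^j$ and $\hat T_h^j$ map $[0,H-h]^S$ into $[0,H-h+1]^S$, and both are monotone there by Lemma B.1.

Write $T^j_{[h,h')}=T_h^j\cdots T_{h'-1}^j$, with an empty product equal to the identity.

**Step 1: sandwiching each block.** Let $\mathcal F_j$ be generated by the group assignment and by the MDPs and data of all sources outside $I_j$. Fix $x$, a depth $k\in\mathcal K(x)$, and an $\mathcal F_j$-measurable $V\in[0,H-h]^S$.

Condition on $\mathcal F_j$ and on the counts $(N_l(x))_{l\in I_j}$. These counts depend on the source MDPs only through steps before $h$. By Assumption 2.1, the step-$h$ models of the selected sources are therefore still i.i.d. with law $g_h$. Given these models, the successors are independent draws from them. So, if the quota is met, the selected sources give $m_k(x)$ independent copies of $Y_{x,k}(V)$.

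Apply Lemma B.2 with $\beta=4j\epsilon_k(x)$, and take a union bound over $(s,a,k)$. Outside an event of probability $4SALe^{-\iota}$, whenever no depth is skipped,

$$Q_h^{j+1}V\le\hat Q_h^jV\le Q_h^jV. \tag{5}$$

We apply (5) to two families of functions.

- For each block $[h,h^+)$ of level $j$ and each step $i$ in it, apply it with group $j$ at step $i$ to $T^j_{[i+1,h^+)}\hat V_{h^+}$ and to $T^{j+1}_{[i+1,h^+)}\hat V_{h^+}$. Both are $\mathcal F_j$-measurable by (P1).
- For each $h$, apply it with group $0$ at step $h$ to $\hat V_{h+1}$, which is $\mathcal F_0$-measurable.

By (P2), there are at most $(2J+1)H$ applications. Together with Lemma B.3, the total failure probability is at most

$$\big(4(2J+1)+F+1\big)HSALe^{-\iota}\le\delta.$$

From now on, assume that none of these failures occurs.

Fix a block of level $j$. Let $\tilde V_i$, $U_i$ and $W_i$ be the iterates at step $i$ obtained from $\hat V_{h^+}$ under $\hat T^j$, $T^j$ and $T^{j+1}$, respectively. If $W_{i+1}\le\tilde V_{i+1}\le U_{i+1}$, then (5) and the monotonicity of $\hat T_i^j$ give

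$$W_i\le\hat T_i^jW_{i+1}\le\tilde V_i\le\hat T_i^jU_{i+1}\le U_i.$$

Note that concentration is never applied to the interior iterates $\tilde V_i$, which do depend on group $j$. By induction,

$$T^{j(h)+1}_{[h,h^+)}\hat V_{h^+}\le\hat V_h\le T^{j(h)}_{[h,h^+)}\hat V_{h^+}\qquad\text{for all }h. \tag{6}$$

**Step 2: establishing pessimism.** Fix $h$ and let $j=j(h)$. By (P3), the interval $[h+1,h^+)$ is tiled by blocks of levels $i\le j-1$. For these levels, $T^{i+1}\ge T^j$. Chaining the left inequality of (6) over these blocks gives

$$\hat V_{h+1}\ge T^j_{[h+1,h^+)}\hat V_{h^+}.$$

Combine this with the right inequality of (6), and then use (5) for group $0$:

$$
\hat V_h(s)\le(T_h^j\hat V_{h+1})(s)\le(T_h^1\hat V_{h+1})(s)\le(\hat Q_h^0\hat V_{h+1})(s,\hat\pi_h(s))\le(B_h\hat V_{h+1})(s,\hat\pi_h(s)).
$$

Backward induction yields $\hat V_h\le V_h^{\hat\pi}$.

Next let $\underline V_h=T^{J+1}_{[h,H+1)}0$. Chaining the left inequality of (6) along $h,h^+,(h^+)^+,\dots$ gives $\hat V_h\ge\underline V_h$. Therefore

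$$0\le\underline V_h\le V_h^{\hat\pi}\le V_h^*\qquad\text{for all }h. \tag{7}$$

**Step 3: bounding the performance difference.** Use the notation of Lemma B.5 for this $\underline V$, and fix $x\in\mathcal X^*$.

First suppose $w(x)\le1/(80F\iota^2)$. Take the depth $k$ from Lemma B.3(b), and let $\beta=4(J+1)\epsilon_k(x)$. Since $\beta^2\le144F^2\iota/m_k(x)$,

$$\beta^2\le\Lambda w(x),\qquad \frac{\beta^2}k\le\frac{\Lambda}{nq(x)}.$$

Each $s_i'$ in the definition of $Y_{x,k}$ has marginal law $P_h(\cdot|s,a)$. The triangle inequality for standard deviations therefore gives

$$\operatorname{sd}Y_{x,k}(\underline V_{h+1})\le\operatorname{sd}Y_{x,k}(V^*_{h+1})+\sigma_D(x).$$

By Lemma B.4,

$$
\beta^2\operatorname{Var}Y_{x,k}(V^*_{h+1})\le\Lambda\Big(w\tau^2+\frac{v-\tau^2}{nq}\Big)=\Lambda\Big(\frac{\tau^2}{L_C}+\frac v{nq}\Big).
$$

Since $\underline V_h(s)\ge\Phi_\beta(Y_{x,k}(\underline V_{h+1}))$, the hypothesis of Lemma B.5 holds at $x$ with

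$$e=\tau\sqrt{\frac\Lambda{L_C}}+\sqrt{\frac{\Lambda v}{nq}}+\Lambda Hw,\qquad\omega=\Lambda w.$$

If instead $w(x)>1/(80F\iota^2)$, then $e(x)\ge H$ and the hypothesis holds trivially.

**Step 4: completing the proof with coverage.** By Cauchy–Schwarz, Lemma B.4 and $\langle1/q\rangle\le2H$,

$$
\langle\tau\rangle\le\tfrac12\sqrt{\kappa H^3},\qquad\big\langle\sqrt{v/q}\big\rangle\le\sqrt{H^3/2},\qquad\langle w\rangle\le\frac H{L_C}+\frac{2H}n.
$$

Lemma B.5 and (7) now give

$$
\mathrm{Gap}(\hat\pi)\le\sqrt{\frac{\Lambda\kappa H^3}{L_C}}+\sqrt{\frac{2\Lambda H^3}n}+\frac{4\Lambda H^2}{L_C}+\frac{8\Lambda H^2}n.
$$

If $n\ge\Lambda H$, the last term is at most $8\sqrt{\Lambda H^3/n}$, which proves (2). Otherwise (2) follows from $\mathrm{Gap}\le H$.

It remains to compare $L_{C^\dagger}$ with $L^\dagger$. For $x\in\mathcal X^*$, the numbers $y_l=q(x)/(SC^\dagger d_l(x))$ have average at most $1$ over $l\in\mathcal L(x)$. By Jensen's inequality,

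$$\sum_{l\in\mathcal L(x)}\min\{1,1/y_l\}\ge\sum_{l\in\mathcal L(x)}\frac1{1+y_l}\ge\frac{|\mathcal L(x)|}2.$$

Thus $L_{C^\dagger}\ge L^\dagger/2$, and (3) follows. ∎

## Appendix C. Proof of Theorem 6.2

### C.1 The Upper Bound

The claim is trivial if $m=0$ or $\bar C=\infty$, so assume otherwise. Then $m\ge L/(2F)$.

Let $Y_x(V)$ be the report of a generic source, and let $Y_x^\infty(V)=(r_{h,l}+P_{h,l}V)(s,a)$ for the same source. The reports are monotone in $V$, and for fixed $V$ they are i.i.d. across sources.

Given the source triple and its count $N$, the mean of $Y_x(V)$ is $\mathbf 1\{N\ge1\}Y_x^\infty(V)$. Hence $\mathbb EY_x(V)\le(B_hV)(s,a)$. Define the population operators with $Y_x$ in place of $Y_{x,k}$. Then (5) follows directly from Lemma B.2, conditioning only on the other groups. The rest of Steps 1 and 2 is unchanged, so (7) holds with probability at least $1-\delta$.

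For $x\in\mathcal X^*$, let $z(x)=S\bar C/(Kq(x))$. Since $N$ is conditionally $\mathrm{Binomial}(K,d_l(x))$,

$$\Pr(N=0)\le\mathbb E\frac1{N+1}\le\mathbb E\frac1{(K+1)d_l(x)}\le z(x).$$

Thus $\mathbb EY_x(V)\ge(B_hV)(s,a)-Hz(x)$.

The conditional second moment of $Y_x-Y_x^\infty$ is at most $H^2$ if $N=0$, and at most $H^2/(4N)$ otherwise. In both cases it is at most $H^2/(N+1)$. Also, $\operatorname{Var}[(P_{h,l}D_{h+1})(s,a)]\le\sigma_D^2(x)$ by the law of total variance. Therefore

$$\operatorname{sd}Y_x(\underline V_{h+1})\le\tau(x)+\sigma_D(x)+H\sqrt{z(x)}.$$

Let $\beta=4(J+1)\epsilon$, so that $\beta^2\le\Lambda/L$. Using $\beta\sqrt z\le(\beta^2+z)/2$, Lemma B.5 applies with

$$e=\beta\tau+\tfrac32H(\beta^2+z),\qquad\omega=\beta^2.$$

Substituting $\langle\tau\rangle\le\frac12\sqrt{\kappa H^3}$ and $\langle z\rangle\le2HS\bar C/K$ proves part (a). ∎

### C.2 Construction of Hard Problem Instances

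**A moment-matching variable.** Let $X_0$ be a $\mathrm{Binomial}(2R,1/2)$ variable minus $R$. The $2R$-th finite difference of a polynomial of lower degree vanishes. So $\mathbb E[(-1)^{X_0}f(X_0)]=0$ whenever $\deg f<2R$.

Let $X$ have the law of $X_0$ conditioned on $X_0\ne0$, and put $Z=X^2/R^2\in[R^{-2},1]$. With $p_0=\Pr(X_0=0)\ge1/(2R+1)$,

$$
\mathbb E[(-1)^XZ^u]=0\quad(1\le u<R),\qquad |\mathbb E(-1)^X|=\frac{p_0}{1-p_0}\ge\frac1{2R}. \tag{8}
$$

**Sources.** The states are a hub, an absorbing good state, an absorbing bad state, and $S'=S-3$ test states. The reward is $1$ in the good state and $0$ elsewhere. Set

$$H_1=\lfloor H/2\rfloor-1,\qquad \alpha=\min\Big\{\frac1{S'H},\frac C{2K}\Big\},\qquad\theta\in\{\pm1\}^{H_1\times S'}.$$

Each source draws independent copies $(X_{h,i},Z_{h,i})$ of $(X,Z)$, for $h\le H_1$ and $i\le S'$. Its transitions are as follows.

- At the hub at step $h\le H_1$, under either action, each hidden gate $i$ is selected with probability $\alpha$. With the remaining probability the state stays at the hub.
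- Gate $i$ passes the trajectory to test state $i$ with probability $Z_{h,i}$, and otherwise sends it to the bad state.
- At test state $i$ at step $h+1$, one action leads to the good state and the other to the bad state. The good action is action 1 exactly when $\theta_{h,i}(-1)^{X_{h,i}}=1$.

All unspecified transitions are self-loops. The target is the mean of these MDPs.

**Datasets.** The evaluation distribution $\xi$ puts mass $R^{-2}$ on the hub and the rest on the bad state. Each $\xi_l$ puts mass $2/C$ on the hub and splits the rest equally between the good and bad states. Behavior policies are uniform.

The ratio $d^*/d_l$ is at most $6$ at the good and bad states, equals $C/R^2$ at the hub, and equals $C\,\mathbb EZ/(R^2Z_{h,i})\le C$ at a test state. Since $q/S\le d^*$, we get $\bar C\le C$.

**Cost of errors.** In the target, every policy reaches test state $i$ at step $h+1$ with probability at least $\alpha/(2R^4)$. The good state is worth at least $H/2$ at step $h+2$. By (8), the optimal action at the test state is determined by $\theta_{h,i}$, and the wrong action costs at least $H/(4R)$. Hence

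$$\mathrm{Gap}(\hat\pi)\ge\frac{\alpha H}{8R^5}\sum_{h,i}e_{h,i}. \tag{9}$$

### C.3 Establishing the Lower Bound

Fix a coordinate $(h,i)$ and one source. Condition on the initial states, actions, gate selections and all randomness of the other gates. These are independent of $X_{h,i}$, and their law does not involve $\theta_{h,i}$.

Suppose $t$ trajectories select gate $(h,i)$. The remaining observations are determined by which of them pass and, if at least one passes, by the sign $\theta_{h,i}(-1)^{X_{h,i}}$. The probability that none passes does not involve $\theta_{h,i}$. A given pattern with $u\ge1$ passes and sign $b$ has probability

$$\tfrac12\,\mathbb E\Big[\big(1+b\,\theta_{h,i}(-1)^X\big)Z^u(1-Z)^{t-u}\Big].$$

By (8), this also does not depend on $\theta_{h,i}$ when $t<R$.

Each trajectory selects the gate with probability at most $2\alpha/C\le1/K$. If $R=K+1$, then $t<R$ always. Otherwise

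$$\Pr(t\ge R)\le\binom KRK^{-R}\le\frac1{R!}\le2^{1-R}\le\frac1{2L}.$$

Summing over the $L$ sources, neighboring instances have total variation at most $1/2$. By Lemma A.1 and (9), on some instance, with probability at least $1/8$,

$$\mathrm{Gap}(\hat\pi)\ge\frac{\alpha HH_1S'}{64R^5}\ge cR^{-5}\min\Big\{H,\frac{CH^2S}K\Big\},$$

where we used $H_1\ge H/5$ and $S'\ge S/4$. This proves part (b). ∎
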